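# The Optimal Number of Environments for Causal Discovery from Sparse Mechanism Shifts

Claude

*Autonomous unpublished manuscript*

## Abstract

Data from several environments can reveal causal directions that a single distribution leaves open. Perry, von Kügelgen and Schölkopf considered mechanisms that shift independently, each differing between two environments with probability in $[\alpha,\beta]$. They showed that the true graph uniquely minimizes the Mechanism Shift Score (MSS) over its Markov equivalence class with high probability, but their bound can require order $d\log d$ environments for $d$ variables. We determine the optimal number. For error probability $\delta$, it is $(1+o(1))\log(d/\delta)/\log(1/\lambda)$, with an explicit $\lambda=\lambda(\alpha,\beta)$. Uniformly in the shift probabilities, its order is $\log(d/\delta)\,(1/\alpha+1/\sqrt{1-\beta})$. The MSS attains this number, as does a polynomial-time algorithm. No estimator does better, even with exact knowledge of every environment's distribution. We then remove the faithfulness assumption. If shifts are generic, the MSS identifies the graph despite arbitrary cancellations in the baseline model, without being given the equivalence class, from asymptotically at most twice the optimal number of environments.

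## 1 Introduction

Without restrictions on functional form, one distribution determines a causal graph at best up to Markov equivalence. Distribution shifts can break this tie. When only some mechanisms change, the causal factorization keeps the change local, whereas other factorizations tend to spread it over more conditionals [1, 2].

Perry et al. [3] turned this principle into a nonparametric score, the MSS, which counts changing conditionals over all pairs of environments. Suppose that each mechanism differs between any two of $n$ environments with probability in $[\alpha,\beta]$. Their main theorem bounds the probability that the true graph is not the unique minimizer in its equivalence class $\mathcal G_{\rm MEC}$ by
$$|\mathcal G_{\rm MEC}|\,\bigl(1-\alpha(1-\beta)\bigr)^{\lfloor n/2\rfloor}.\tag{1.1}$$
The class can contain $d!$ graphs, and environments are usually scarce. It therefore matters how many are really needed, and whether a method that looks beyond counts of changes could use fewer. The proof of (1.1) also rests on faithfulness, which fails in systems with compensating pathways.

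**Overview and contributions.** We fix the setting (§2) and review earlier work (§3). We then describe exactly when the score has a tie (§4), derive the optimal rate (§5), and treat unfaithful models (§6). As in [3], all guarantees concern population distributions.

- We replace $|\mathcal G_{\rm MEC}|$ in (1.1) by at most $d-1$ and find the best possible exponential rate in $n$ (Thm. 5.2). For frequent shifts, the required number of environments grows as $(1-\beta)^{-1/2}$ instead of $(1-\beta)^{-1}$.
- We prove a lower bound for all estimators (Thm. 5.3). It determines the minimax number of environments, including the leading constant (Cor. 5.4).
- We attain this number in polynomial time, given the equivalence class (Prop. 5.5).
- We show that under generic shifts, logarithmically many environments suffice without faithfulness or knowledge of the equivalence class (Thm. 6.2).

## 2 Problem setting and notation

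**Causal terminology.** Let $G^*$ be a directed acyclic graph (DAG) on $[d]$, $d\ge2$, with parent sets $\mathrm{PA}_j$ and Markov equivalence class (MEC) $\mathcal G_{\rm MEC}$. Graph terms are collected in Appx. A. Each variable $X_j$ takes values in $\mathbb R$ or in a finite set with at least two elements. Densities are taken to be positive, so that equality of conditionals is unambiguous.

**Multi-environment data.** In environment $e\in[n]$, $n\ge2$, the distribution is
$$P^e(x)=\prod_{j=1}^d K_j^e(x_j\mid x_{\mathrm{PA}_j}).$$
The mechanisms $K_j^e$ are random elements of standard Borel spaces. We observe $P^1,\dots,P^n$, but not which mechanisms have changed. The next two assumptions are those of [3], in the form in which its proofs use them.

**Assumption 2.1 (Independent shifts).** The $K_j^e$ are mutually independent. For constants $0<\alpha\le\beta<1$, all $j$ and all $e\ne e'$,
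$$\alpha\le\Pr[K_j^e\ne K_j^{e'}]\le\beta .$$

The law of $K_j^e$ may depend on both $j$ and $e$.

**Assumption 2.2 (Faithfulness).** Almost surely, each $P^e$ is faithful to $G^*$, and the following holds for each pair $e\neq e'$. Add to $G^*$ a node $E$ with an edge to every $j$ such that $K_j^e\ne K_j^{e'}$. Then $P^e(X_v\mid X_Z)\ne P^{e'}(X_v\mid X_Z)$ if and only if $E$ and $v$ are d-connected given $Z$.

**The Mechanism Shift Score.** Let $C(v\mid Z)$ be the set of unordered pairs $\{e,e'\}$ on which the conditional of $X_v$ given $X_Z$ differs. Write $C_v=C(v\mid\mathrm{PA}_v)$. The score of [3] and its set of minimizers are
$$\mathrm{MSS}(G)=\sum_{v=1}^d|C(v\mid \mathrm{PA}_v^G)|,\qquad \mathcal G^{\min}_{\rm MEC}=\operatorname*{arg\,min}_{G\in\mathcal G_{\rm MEC}}\mathrm{MSS}(G).$$

**Rate constants.** Throughout, $f(u)=u^2+(1-u)^2$ and
$$a=\sqrt{1-\beta},\qquad b=\sqrt{1-\alpha},\qquad \lambda=\max\{f(a),f(b)\},\qquad\theta=\min\{\alpha,\sqrt{1-\beta}\}.$$
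By convexity, $\lambda=\max_{[a,b]}f$, and $1/2\le\lambda<1$.

## 3 Related work on identifiability from few environments

Ghassami et al. [2] minimize the number of changing conditionals in linear models. Jaber et al. [4] and Squires et al. [5] characterize what a fixed collection of unknown interventions reveals, under versions of faithfulness. Mameche et al. [6] describe shifts by partitions of the environments, as we do, and replace sparsity by algorithmic independence in Gaussian process models. To our knowledge, (1.1) is the best rate stated so far for the model of §2, and no lower bound was known in that model.

Logarithmic counts are classical for designed hard interventions with known targets [7]. In that setting, Choo et al. [8] build on Chickering [9] to prove that interventions orient a DAG exactly when they separate its covered edges. Our Prop. 4.2 is the analogue for the MSS, and the reduction to covered edges is their idea. Combined with the pairing argument of [3], it quickly gives order $\log(d/\delta)/(\alpha(1-\beta))$ environments. That bound has neither the optimal constant nor the optimal order in $\beta$.

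Recent work obtains small counts in other models. Lee et al. [10] use logarithmically many unknown multi-node interventions in a linear factor model. The nonlinear result of [11] uses factual and interventional observations of the same unit. Montagna [12] and Montagna and Locatello [13] need only two auxiliary environments when the structural functions are fixed and invertible and the noise laws vary sufficiently. Thm. 5.3 shows that no constant number suffices under general mechanism shifts.

Chevalley et al. [14] and Mazaheri et al. [15] relax faithfulness for interventions with known targets. The latter allow path cancellation and use $O(d^2)$ hard interventions. Both require interventions to change certain downstream marginals. Thm. 6.2 has no such requirement, and its targets are random and unknown. Its genericity step is in the spirit of Meek [16], but only the shifted mechanisms are generic. All others may be chosen adversarially.

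## 4 Locating the ambiguity left by mechanism changes

In this section and the next, Asms. 2.1 and 2.2 hold.

**Bivariate case.** Let $G^*$ be $1\to2$. Both conditionals of the reversed graph change on $C_1\cup C_2$. Its score thus exceeds the true score by $|C_1\triangle C_2|$, and there is a tie exactly when $C_1=C_2$.

**Multivariate case.** The same criterion holds in general, applied to at most $d-1$ edges. We need two consequences of faithfulness, both implicit in [3].

**Lemma 4.1.** *(i) If a directed path from $u$ to $v$, possibly of length zero, avoids $Z$, then $C_u\subseteq C(v\mid Z)$. (ii) If $u\in Z$ is a child of $v$, then $C_u\subseteq C(v\mid Z)$.*

*Proof.* For a pair in $C_u$, the path $E\to u\to\cdots\to v$, respectively $E\to u\leftarrow v$, is open given $Z$. ∎

An edge $i\to j$ is *covered* if $\mathrm{PA}_j=\mathrm{PA}_i\cup\{i\}$. Chickering [9] proved that reversing a covered edge gives a Markov equivalent DAG, and that every $G\in\mathcal G_{\rm MEC}\setminus\{G^*\}$ reverses some covered edge of $G^*$.

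**Proposition 4.2 (Exact criterion).** *$\mathcal G^{\min}_{\rm MEC}=\{G^*\}$ if and only if $C_i\ne C_j$ for every covered edge $i\to j$ of $G^*$.*

*Proof.* By Lemma 4.1(i), $C_v\subseteq C(v\mid Z)$ for every $Z$. Hence $G^*$ is a minimizer, and $G$ is one exactly when $C(v\mid\mathrm{PA}_v^G)=C_v$ for all $v$.

Suppose $G\ne G^*$ is a minimizer. It reverses some covered edge $i\to j$ of $G^*$, so Lemma 4.1 gives
$$C_i\subseteq C(j\mid\mathrm{PA}_j^G)=C_j,\qquad C_j\subseteq C(i\mid\mathrm{PA}_i^G)=C_i.$$

Conversely, reverse a covered edge with $C_i=C_j$. The two new conditionals are determined by $P^e(X_i,X_j\mid X_{\mathrm{PA}_i})=K_i^eK_j^e$. They change only on pairs in $C_i$, so the new graph is also a minimizer. ∎

Let $c(G^*)$ be the number of covered edges. Two covered edges into the same node would have tails that are parents of each other, and no edge enters a source. Distinct covered edges also give distinct equivalent DAGs. Thus
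$$c(G^*)\le\min\{d-1,\ |\mathcal G_{\rm MEC}|-1\}.$$

## 5 Optimal causal discovery via the MSS

**The rate of the MSS.** Call independent random elements $K^1,\dots,K^n$ *admissible* if any two differ with probability in $[\alpha,\beta]$. Grouping equal values gives a random partition $\Pi$ of $[n]$. Let $\kappa_n$ be the supremum of $\Pr[\Pi=\Pi']$ over all pairs of independent admissible sequences.

**Lemma 5.1 (Coincidence of shift patterns).**

1. $\kappa_n\le(1-2\alpha(1-\beta))^{\lfloor n/2\rfloor}$.
2. $\kappa_n\le2\exp(-\theta n/24)$.
3. *For fixed $\alpha,\beta$, we have $\kappa_n=\lambda^{n+o(n)}$.*

*Proof sketch.* Part 1 uses disjoint pairs of environments. For part 2, a partition has either many equal pairs or many singletons. The latter is unlikely by a birthday argument, which produces the square root in $\theta$. For part 3, the partition essentially reveals where each frequently occurring mechanism is used, and the worst case is a single such mechanism. Full proofs are in Appx. B. ∎

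**Theorem 5.2 (Identifiability of the graph).** *Under Asms. 2.1 and 2.2,*
$$\Pr\bigl[\mathcal G^{\min}_{\rm MEC}\ne\{G^*\}\bigr]\le c(G^*)\,\kappa_n\le(d-1)\,\kappa_n .$$

*Proof.* We have $C_i=C_j$ exactly when the independent sequences $(K_i^e)_e$ and $(K_j^e)_e$ induce the same partition. Apply Prop. 4.2 and a union bound. ∎

By part 1 of the lemma, this is smaller than (1.1) for every graph and every $n$.

**A limit for all estimators.** An *estimator* is any measurable, possibly randomized, function of $P^1,\dots,P^n$ and $\mathcal G_{\rm MEC}$ that returns a DAG. It may depend on $\alpha$ and $\beta$, and it may use the size and shape of every change.

**Theorem 5.3 (Lower bound).** *For all $d,n,\alpha,\beta$ and every estimator $\widehat G$, there is a model satisfying Asms. 2.1 and 2.2 in which*
$$\Pr[\widehat G\ne G^*]\ge1-\bigl(1-\lambda^n/2\bigr)^{\lfloor d/2\rfloor}.$$

*Proof sketch.* Take disjoint edges between binary variables and draw shifted mechanisms from a likelihood-equivalent Dirichlet law [17]. If the endpoints of an edge always shift together, the data on that edge have the same law under both orientations. ∎

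Let $N(d,\delta)$ be the least $n$ for which some estimator has error probability at most $\delta$ in every model on $d$ variables satisfying Asms. 2.1 and 2.2.

**Corollary 5.4 (Optimal number of environments).** *Let $0<\delta\le1/2$. For fixed $\alpha,\beta$, as $d/\delta\to\infty$,*
$$N(d,\delta)=(1+o(1))\,\frac{\log(d/\delta)}{\log(1/\lambda)}.$$
*For all values of the parameters,*
$$\frac{1}{4\theta}\log\frac d{12\delta}\le N(d,\delta)\le\Bigl\lceil\frac{24}{\theta}\log\frac{2d}\delta\Bigr\rceil .$$
*Minimizing the MSS attains both upper bounds.*

*Proof.* The upper bounds follow from Thm. 5.2 and Lemma 5.1. By Thm. 5.3, error at most $\delta$ requires
$$\lfloor d/2\rfloor\lambda^n/2\le-\log(1-\delta)\le2\delta.$$
Since $\lfloor d/2\rfloor\ge d/3$, this gives $n\log(1/\lambda)\ge\log(d/(12\delta))$. Finally, $\log(1/\lambda)\le2(1-\lambda)\le4\min\{a,1-b\}\le4\theta$. ∎

For example, take a complete DAG with $d=100$, $\alpha=\beta=3/4$ and $\delta=0.05$. Bound (1.1) needs more than 3,500 environments, while Thm. 5.2 needs at most 34. Suppose further that each mechanism is redrawn from a nonatomic law with probability $1/2$ and otherwise kept at a baseline. Then $\Pr[C_i=C_j]=2^{-n}+n(n+1)4^{-n}$, so 12 environments suffice for every graph on 100 nodes. The construction behind Thm. 5.3 shows that no estimator achieves this with fewer than 9.

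**Computational complexity.** Scoring every member of the MEC takes order $|\mathcal G_{\rm MEC}|\,dn^2$ comparisons of conditionals [3]. The enumeration can be avoided, whatever the degrees of the graph.

**Proposition 5.5.** *Given the CPDAG of $G^*$ and an oracle that compares a conditional across two environments, a polynomial-time algorithm makes $O(d^3n^2)$ oracle calls and returns $G^*$ whenever $\mathcal G^{\min}_{\rm MEC}=\{G^*\}$.*

*Proof sketch.* Build a topological order one node at a time. Within a suitable set of candidates, the correct next node has the smallest change set. Ties are broken by checking which changes disappear after conditioning on one more node. ∎

## 6 Causal discovery via the MSS without faithfulness

We now drop Asm. 2.2, so the MEC is no longer available. In its place we impose conditions on one mechanism at a time. None of them restricts how different mechanisms combine.

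**Assumption 6.1 (Generic shifts).** For each $j$, let $\mathcal K_j$ be a family of bounded, continuous, positive conditional densities $k(x_j\mid x_{\mathrm{PA}_j})$, with a baseline $k_j^0\in\mathcal K_j$ and a law $\nu_j$ on $\mathcal K_j$. Independently over $j$ and $e$, the mechanism $K_j^e$ is drawn from $\nu_j$ with probability $p_j\in(0,1)$ and otherwise equals $k_j^0$. Moreover:

- (a) *Minimality.* The baseline $k_j^0$ depends on each parent.
- (b) *Richness.* For each value $\xi$ of $X_j$, the family $\mathcal K_j$ contains parent-free densities converging weakly to the point mass at $\xi$.
- (c) *General position.* For bounded measurable $\varphi$ and a probability measure $m$ on the parent values, the functional $\ell(k)=\iint\varphi(x,y)\,k(x\mid y)\,dx\,m(dy)$ either vanishes on all of $\mathcal K_j$ or is nonzero $\nu_j$-almost surely.

For finite state spaces, any absolutely continuous law on conditional probability tables qualifies. Condition (b) concerns only the family, so the shifts that actually occur can be arbitrarily small. Appx. C gives continuous examples, including one for an arbitrary baseline.

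Taking $\ell(k)=k(A\mid y)-t$ in (c) shows that $\nu_j$ has no atoms. Hence mechanism $j$ differs between two environments with probability $1-(1-p_j)^2$. As before, let $\alpha$ and $\beta$ bound these probabilities, so that $1-p_j\in[a,b]$.

For an ordering $\pi$ of the variables, let $\mathrm{pre}(v)$ be the set of predecessors of $v$ and put
$$\mathrm{MSS}(\pi)=\sum_v|C(v\mid\mathrm{pre}(v))|.$$
Let $T_j$ be the set of environments in which mechanism $j$ is redrawn. Let $r(G^*)$ be the number of edges in the transitive reduction of $G^*$.

**Theorem 6.2 (Identifiability without faithfulness).** *Under Asm. 6.1, the following are almost surely equivalent on the event that no $T_j$ has exactly $n-1$ elements:*

1. *The orderings minimizing $\mathrm{MSS}(\pi)$ are exactly the topological orders of $G^*$.*
2. *$T_i\ne T_j$ for every edge $i\to j$ of the transitive reduction.*

*Almost surely, any topological order together with $P^1$ determines $G^*$. Minimizing the score over orderings therefore recovers $G^*$ except with probability at most*
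$$r(G^*)\,\lambda^n+n\sum_{j=1}^d(1-p_j)\,p_j^{\,n-1}.\tag{6.1}$$

*Proof sketch.* Invariance of a conditional is a linear constraint on each mechanism. A conditional that survives one generic shift thus survives every shift of the same targets, including limiting hard interventions. In a minimizing order that is not topological, take the last node preceded by one of its children. Comparing two factorizations under hard interventions shows that this node and that child are always redrawn together. ∎

**Corollary 6.3.** *Fix $\alpha,\beta$, and let $d/\delta\to\infty$ with $\delta\le1/2$. Under Asm. 6.1, $(2+o(1))\log(d/\delta)/\log(1/\lambda)$ environments suffice for error at most $\delta$ on every DAG. If $\beta\le3/4$ and $r(G^*)\le d^{1+o(1)}$, the constant $2$ can be replaced by $1$. No estimator achieves a constant below $1$ in either class.*

*Proof.* Since $p_j^2\le\lambda$, bound (6.1) is at most $d^2\lambda^n+nd\lambda^{(n-1)/2}$. If $\beta\le3/4$, then $p_j\le1/2$ and $(1-p_j)p_j^{n-1}\le2^{-n}\le\lambda^n$. In that case (6.1) is at most $(r(G^*)+nd)\lambda^n$. The models constructed for Thm. 5.3 satisfy Asm. 6.1 and have $r(G^*)\le d/2$, which gives the lower bound. ∎

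The condition on $r(G^*)$ holds for graphs of bounded in-degree and for complete graphs. As an unfaithful example, let $X_d$ be a noisy parity of the independent fair bits $X_1,\dots,X_{d-1}$, with $d\geq3$. At baseline, $X_d$ is independent of each parent, and no intervention on a single parent changes its marginal. This violates Asm. 2.2 and the faithfulness conditions of [14, 15], but Thm. 6.2 applies with $r(G^*)=d-1$.

## 7 Discussion

**Counting changes is minimax optimal.** The MSS records only whether a conditional changes. In the worst case, the discarded information does not improve even the leading constant. The best rate is $\lambda=1/2$, reached when each mechanism is redrawn half of the time. About $\log_2(d/\delta)$ environments are then necessary and sufficient.

**Limitations.** We assume no hidden confounding within an environment, and we count environments rather than samples. Finite-sample guarantees would need further conditions on the tests and on the size of the shifts. Asm. 6.1 is an alternative to faithfulness, and neither assumption implies the other.

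**Outlook.** Two questions remain open for unfaithful models. We do not know whether the factor two in Cor. 6.3 is ever necessary, or whether a minimizing order can be found in polynomial time.

## References

[1] B. Schölkopf et al. Toward causal representation learning. *Proceedings of the IEEE*, 2021.

[2] A. Ghassami, N. Kiyavash, B. Huang, K. Zhang. Multi-domain causal structure learning in linear systems. *NeurIPS*, 2018.

[3] R. Perry, J. von Kügelgen, B. Schölkopf. Causal discovery in heterogeneous environments under the sparse mechanism shift hypothesis. *NeurIPS*, 2022. arXiv:2206.02013.

[4] A. Jaber, M. Kocaoglu, K. Shanmugam, E. Bareinboim. Causal discovery from soft interventions with unknown targets: Characterization and learning. *NeurIPS*, 2020.

[5] C. Squires, Y. Wang, C. Uhler. Permutation-based causal structure learning with unknown intervention targets. *UAI*, 2020.

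[6] S. Mameche, D. Kaltenpoth, J. Vreeken. Learning causal models under independent changes. *NeurIPS*, 2023.

[7] F. Eberhardt, C. Glymour, R. Scheines. On the number of experiments sufficient and in the worst case necessary to identify all causal relations among N variables. *UAI*, 2005.

[8] D. Choo, K. Shiragur, A. Bhattacharyya. Verification and search algorithms for causal DAGs. *NeurIPS*, 2022. arXiv:2206.15374.

[9] D. M. Chickering. A transformational characterization of equivalent Bayesian network structures. *UAI*, 1995.

[10] I. Lee, T. Jin, B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

[11] Logarithmic interventions suffice for nonlinear causal representation learning. arXiv:2612.07642, 2026.

[12] F. Montagna. On the identifiability of causal graphs with the invariance principle. arXiv:2510.13583, 2025.

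[13] F. Montagna, F. Locatello. Causal learning with the invariance principle. arXiv:2605.13589, 2026.

[14] M. Chevalley, P. Schwab, A. Mehrjou. Deriving causal order from single-variable interventions: Guarantees & algorithm. arXiv:2405.18314, 2024.

[15] B. Mazaheri, J. Zhang, C. Uhler. Relaxing faithfulness with intervention-only causal discovery. *UAI*, 2026. arXiv:2607.11816.

[16] C. Meek. Strong completeness and faithfulness in Bayesian networks. *UAI*, 1995.

[17] D. Heckerman, D. Geiger, D. M. Chickering. Learning Bayesian networks: The combination of knowledge and statistical data. *Machine Learning*, 1995.

[18] S. A. Andersson, D. Madigan, M. D. Perlman. A characterization of Markov equivalence classes for acyclic digraphs. *Annals of Statistics*, 1997.

[19] R. E. Tarjan, M. Yannakakis. Simple linear-time algorithms to test chordality of graphs, test acyclicity of hypergraphs, and selectively reduce acyclic hypergraphs. *SIAM Journal on Computing*, 1984.

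# Appendices

## A Graph terminology

A set of nodes is *ancestral* if it contains the parents of all its members. The marginal density on an ancestral set is the product of its members' mechanisms. In particular, $C(v\mid S)=C_v$ whenever $S$ is ancestral, contains $\mathrm{PA}_v$ and excludes $v$.

The *transitive reduction* consists of the edges $i\to j$ that are the only directed path from $i$ to $j$. Contracting such an edge creates no cycle, so some topological order places $i$ immediately before $j$.

A *v-structure* is a pattern $u\to v\leftarrow w$ with $u,w$ nonadjacent. The *CPDAG* directs the edges on which all members of the MEC agree and leaves the others undirected. The connected components of its undirected part are its *chain components*. We use three facts from [18]:

- The components can be ordered so that every directed edge points to a later component.
- All nodes of a component have the same parents outside it.
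- The subgraph of $G^*$ induced on a component has no v-structure.

## B Full proofs

### B.1 Proof of Lemma 5.1

Let $\mu_e(z)=\Pr[K^e=z]$ be the vector of atom masses of $K^e$. By independence,
$$\Pr[K^e=K^{e'}]=\langle\mu_e,\mu_{e'}\rangle\in[a^2,b^2]\qquad(e\ne e').\tag{B.1}$$

**Part 1.** On a given pair of environments, exactly one of the two sequences changes with probability at least $2\alpha(1-\beta)$. This forces $\Pi\ne\Pi'$. There are $\lfloor n/2\rfloor$ disjoint pairs, and they are independent.

**Part 2.** It suffices to bound $\Pr[\Pi=\tau]$ for each fixed partition $\tau$.

Suppose $\tau$ has at most $n/2$ singletons. A block of size $m\ge2$ contains $\lfloor m/2\rfloor\ge m/3$ disjoint pairs. So $\Pi=\tau$ requires equality on at least $n/6$ disjoint pairs, which has probability at most $(1-\alpha)^{n/6}\le\exp(-\alpha n/6)$.

Now suppose $\tau$ has more than $n/2$ singletons. Consider any group of $m=\lceil2/a\rceil+1\le4/a$ environments. Let $W$ count the equal pairs in the group, so that $w:=\mathbb EW\ge\binom m2a^2\ge2$.

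In $\mathbb EW^2$, identical pairs contribute $w$ and disjoint pairs contribute at most $w^2$. To handle overlapping pairs, let $M_z$ be the symmetric matrix indexed by the group, with zero diagonal and off-diagonal entries $\sqrt{\mu_e(z)\mu_{e'}(z)}$. Overlapping pairs contribute
$$\sum_z\ \sum_{e,e',e''\text{ distinct}}\mu_e(z)\mu_{e'}(z)\mu_{e''}(z)=\sum_z\operatorname{tr}M_z^3\le\Bigl(\sum_z\operatorname{tr}M_z^2\Bigr)^{3/2}=(2w)^{3/2}.$$
The inequality is $\|\cdot\|_3\le\|\cdot\|_2$, applied to the list of all eigenvalues. Hence
$$\Pr[W>0]\ge\frac{w^2}{w^2+w+(2w)^{3/2}}\ge\frac27 .$$
The singletons of $\tau$ contain at least $na/8-1$ disjoint groups, and $\Pi=\tau$ requires $W=0$ in each. Since $\log(7/5)>1/3$,
$$\Pr[\Pi=\tau]\le(5/7)^{na/8-1}\le2\exp(-na/24).$$

**Part 3.** For the lower bound, choose $u\in\{a,b\}$ with $f(u)=\lambda$. Let each $K^e$ equal a fixed value with probability $u$, and otherwise draw it from a nonatomic law. This sequence is admissible. Two independent copies are redrawn in the same environments with probability $\lambda^n$, and their partitions then agree almost surely. Thus $\kappa_n\ge\lambda^n$.

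For the upper bound, write $\operatorname{coll}(Y)=\sum_y\Pr[Y=y]^2$. By Cauchy–Schwarz, $\Pr[\Pi=\Pi']\le\sqrt{\operatorname{coll}(\Pi)\operatorname{coll}(\Pi')}$. It therefore suffices to bound $\operatorname{coll}(\Pi)$ uniformly over admissible sequences.

Fix $\eta\in(0,1)$ and define the heavy atoms
$$H=\Bigl\{z:\sum_e\mu_e(z)\ge\eta^2n\Bigr\},\qquad |H|\le\eta^{-2}.$$
Let $Y_e=K^e$ if $K^e\in H$, and $Y_e=\ast$ otherwise. For each $z\in H$, let $L_z$ be the first $e$ with $K^e=z$, or $0$ if there is none. The vector $L$ has at most $(n+1)^{|H|}$ values, and $Y=(Y_e)_e$ is a function of $(\Pi,L)$. Cauchy–Schwarz over the values of $L$ gives
$$\operatorname{coll}(\Pi)\le(n+1)^{|H|}\operatorname{coll}(\Pi,L)\le(n+1)^{|H|}\prod_e\operatorname{coll}(Y_e).$$
Let $u_e$ be the Euclidean norm of $\mu_e$ restricted to $H$. Since $u_e\le\mu_e(H)\le1$,
$$\operatorname{coll}(Y_e)=u_e^2+(1-\mu_e(H))^2\le f(u_e)\le1 .$$

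It remains to show that most $u_e$ lie near $[a,b]$. Let $B=\{e:u_e^2<a^2-2\eta\}$. Sum (B.1) over ordered pairs in $B$, and split each inner product into its parts on and off $H$. This gives
$$2\eta|B|(|B|-1)\le\sum_{z\notin H}\Bigl(\sum_{e\in B}\mu_e(z)\Bigr)^2\le\eta^2n|B|,$$
so $|B|\le1+\eta n/2$.

If $u_e^2,u_{e'}^2>b^2+2\eta$ for $e\neq e'$, then by (B.1) the restrictions of $\mu_e$ and $\mu_{e'}$ to $H$ have squared distance greater than $4\eta$. These vectors lie in a unit cube of dimension at most $\eta^{-2}$. The number of such $e$ is therefore at most a constant $D(\eta)$.

Put $\lambda_\eta=\max\{f(u):0\le u\le1,\ a^2-2\eta\le u^2\le b^2+2\eta\}$. We have shown that
$$\kappa_n\le(n+1)^{1/\eta^2}\,\lambda_\eta^{\,n-1-\eta n/2-D(\eta)} .$$
Hence $\limsup_n\kappa_n^{1/n}\le\lambda_\eta^{1-\eta/2}$, which tends to $\lambda$ as $\eta\to0$. ∎

### B.2 Proof of Theorem 5.3

**Construction.** Choose $u\in\{a,b\}$ with $f(u)=\lambda$. Take $m=\lfloor d/2\rfloor$ disjoint edges between binary variables, plus an isolated node if $d$ is odd. The $2^m$ orientations form one MEC.

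On each edge, fix a positive baseline table $Q$ under which the endpoints are dependent. For the orientation $X\to Y$, write $t=P(X=1)$ and $s_x=P(Y=1\mid X=x)$. Independently in each environment, each mechanism keeps the value prescribed by $Q$ with probability $u$. Otherwise it is redrawn: $t$ from $\mathrm{Beta}(2,2)$, and $(s_0,s_1)$ uniformly from $(0,1)^2$. The isolated node is treated like a root.

**The assumptions hold.** A mechanism differs between two environments with probability $1-u^2\in\{\alpha,\beta\}$, which gives Asm. 2.1.

Almost surely $s_0\ne s_1$ on every edge in every environment, so each $P^e$ is faithful. Different edges are independent, so the rest of Asm. 2.2 can be checked on one edge. It requires that $P(Y)$ and $P(X\mid Y)$ both change whenever either mechanism does. Given the other parameters, each of
$$ts_1+(1-t)s_0\qquad\text{and}\qquad\frac{ts_1}{ts_1+(1-t)s_0}$$
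is strictly monotone in $t$ and in $s_1$. So if a mechanism is redrawn in one of two environments, both quantities differ between them almost surely.

**Indistinguishability.** The map from $(t,s_0,s_1)$ to the joint table has Jacobian $t(1-t)$ in absolute value. When both mechanisms are redrawn, these parameters have density $6t(1-t)$. The table is then uniform on the simplex, under either orientation. When neither is redrawn, the table is $Q$, again under either orientation.

With probability $\lambda^n$, one of these two cases occurs in all $n$ environments. The laws of the $n$ tables under the two orientations thus have the form
$$\mathcal L_\pm=\lambda^nR+(1-\lambda^n)R_\pm$$
with a common probability measure $R$. It follows that $\frac12\int\max(d\mathcal L_+,d\mathcal L_-)\le1-\lambda^n/2$.

Now choose the orientation $\omega\in\{\pm\}^m$ uniformly. Any estimator succeeds with probability at most
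$$2^{-m}\int\max_\omega\prod_{l=1}^m d\mathcal L_{\omega_l}=\Bigl(\tfrac12\int\max(d\mathcal L_+,d\mathcal L_-)\Bigr)^m\le(1-\lambda^n/2)^m .$$
Some orientation has success probability no larger than this average. ∎

### B.3 Proof of Proposition 5.5

By Prop. 4.2, we may assume that $C_i\ne C_j$ on every covered edge. We process the chain components in order and maintain an ancestral set $S$ of nodes already placed. Let $B$ be the first component not contained in $S$. It suffices to find a node of $B\setminus S$ whose parents all lie in $S$, using $O(d^2)$ change sets.

**Candidates.** For $v\in B\setminus S$, let $N(v)$ be its set of neighbors in $S$. These are parents of $v$, because $S$ is ancestral. If $u\to v$ lies within $B\setminus S$, then $N(v)\subseteq N(u)$, since nodes of $B$ share their outside parents and $B$ has no v-structure.

As in maximum cardinality search [19], choose a largest set $N$ among the $N(v)$. Let $L$ be a connected component of the skeleton on $\{v\in B\setminus S:N(v)=N\}$. By maximality, every parent of a node in $L$ lies in $N\cup L$. Thus $S\cup L$ is ancestral.

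Let $s$ be a source of $G^*$ restricted to $L$. Every chordless path in $L$ that starts at $s$ is directed away from $s$, since a collider on it would be a v-structure. So $s$ is an ancestor of all other nodes of $L$ and is the only source. We have $\mathrm{PA}_s=N\subseteq S$, and it remains to identify $s$.

By Lemma 4.1(i), $C(s\mid S)=C_s\subseteq C(v\mid S)$ for all $v\in L$. The algorithm thus obtains $C_s$ as the smallest of these sets, along with
$$M=\{v\in L:C(v\mid S)=C_s\}.$$

**Breaking ties.** Call distinct nodes $(u,w)$ of $L$ a *screening pair* if $C_s\not\subseteq C(w\mid S\cup\{u\})$. Say that $v\in M$ *passes* if, for every screening pair $(u,w)$, every path from $v$ to $w$ in the skeleton on $L$ contains $u$. Paths of length zero count. We claim that $s$ is the only node that passes.

Suppose a path in $L$ from $s$ to $w$ avoids $u$. A shortest such path is chordless, hence directed. Lemma 4.1(i) then shows that $(u,w)$ is not a screening pair. So $s$ passes.

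Let $v\in M\setminus\{s\}$. Among $v$ and its ancestors in $L\setminus\{s\}$, let $j$ come first in a topological order. Its only parent in $L$ is $s$, so $\mathrm{PA}_j=N\cup\{s\}$ and $s\to j$ is covered. A directed path from $j$ to $v$ lies in $L\setminus\{s\}$, because $S\cup L$ and $S\cup\{s\}$ are ancestral. Hence $C_j\subseteq C(v\mid S)=C_s$, and the inclusion is strict because the edge is covered. Since $C(j\mid S\cup\{s\})=C_j$, the pair $(s,j)$ is a screening pair. The path between $j$ and $v$ avoids $s$, so $v$ does not pass.

Each of the $d$ steps uses $O(d^2)$ change sets and polynomially many connectivity checks. Each change set costs $\binom n2$ oracle calls. Orienting the skeleton along the resulting order gives $G^*$. ∎

### B.4 Proof of Theorem 6.2

Fix an ordering $\pi$, and let $h_v$ be the conditional density of $X_v$ given $X_{\mathrm{pre}(v)}$ in the baseline model. For $I\subseteq[d]$ and $k\in\prod_{j\in I}\mathcal K_j$, let $P_k$ use the mechanisms $k$ on $I$ and the baseline elsewhere. Call $v$ *$I$-stable* if
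$$P_k(X_v\mid X_{\mathrm{pre}(v)})=h_v\quad\text{for every such }k .$$
We condition on the target sets $I^e=\{j:e\in T_j\}$.

**Step 1: Generic shifts detect instability.** *Almost surely, $e\ne e'$ share the conditional of $X_v$ given $X_{\mathrm{pre}(v)}$ if and only if $v$ is both $I^e$-stable and $I^{e'}$-stable.*

Sufficiency is clear. For necessity, suppose that $v$ is not $I^e$-stable. Condition on environment $e'$ and call its conditional $q$. As $k$ ranges over $\prod_{j\in I^e}\mathcal K_j$, the conditional under $P_k$ takes the value $h_v$ and at least one other value. So it differs from $q$ at some $k^1$. There are then measurable sets $A,B$ such that
$$F(k)=\mathbb E_{P_k}\Bigl[\mathbf 1_B(X_{\mathrm{pre}(v)})\bigl(\mathbf 1_A(X_v)-q(A\mid X_{\mathrm{pre}(v)})\bigr)\Bigr]$$
is nonzero at $k^1$.

With all other coordinates fixed, $F$ is a functional of $k_j$ of the form in Asm. 6.1(c). Indeed, take $m$ to be the law of $X_{\mathrm{PA}_j}$, and $\varphi$ to be the conditional expectation of the integrand given $(X_j,X_{\mathrm{PA}_j})$. Neither depends on $k_j$.

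Replace the coordinates of $k^1$ by the independent draws $K_j^e$, one at a time. By (c) and Fubini's theorem, $F$ almost surely remains nonzero at each replacement. Hence the conditional in environment $e$ differs from $q$. There are finitely many choices of $\pi,v,e,e'$, so the claim holds for all of them simultaneously.

**Step 2: Stability extends to hard interventions.** For $T\subseteq[d]$, let $R_T=\prod_{j\notin T}k_j^0$. For each $x_T$, this is a probability density in $x_{-T}$. Let $P_{T,\xi}$ be the law that sets $X_T=\xi$ and gives $X_{-T}$ this density.

*If $v$ is $I$-stable and $T\subseteq I$, then for every $\xi$, the kernel $h_v$ is a conditional law of $X_v$ given $X_{\mathrm{pre}(v)}$ under $P_{T,\xi}$.*

By Scheffé's lemma, $R_T$ is continuous in $L^1$ as a function of $x_T$. So for bounded continuous $\phi$, the map
$$x_T\longmapsto\int\phi(x)R_T(x)\,dx_{-T}\tag{B.2}$$
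is bounded and continuous. Taking $\phi=\prod_{j\in T}k_j^0$ shows that every baseline marginal density is continuous and positive. We use the resulting continuous positive version of $h_v$.

By (b), we can give the nodes in $T$ parent-free mechanisms converging weakly to the point masses at $\xi$. Keep all other mechanisms at baseline. By the continuity of (B.2), the joint laws converge weakly to $P_{T,\xi}$. By stability, each of them satisfies
$$\mathbb E\bigl[\phi(X_v)\psi(X_{\mathrm{pre}(v)})\bigr]=\mathbb E\Bigl[\psi(X_{\mathrm{pre}(v)})\int\phi(x)\,h_v(x\mid X_{\mathrm{pre}(v)})\,dx\Bigr]$$
for all bounded continuous $\phi,\psi$. The inner integral is bounded and continuous, again by Scheffé's lemma. The identity therefore passes to the limit, which proves the claim.

In particular, *no $v\in I$ is $I$-stable*. Under $P_{\{v\},\xi}$ the variable $X_v$ is constant, whereas $h_v$ has full support.

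**Step 3: A reversed edge forces joint shifts.** *Suppose every $v\notin I$ is $I$-stable. Let $A$ be an initial segment of $\pi$ that is ancestral in $G^*$, let $i$ be its last element, and let $j\in A$ be a child of $i$. Then $i\in I$ if and only if $j\in I$.*

First suppose $j\in I$ and $i\notin I$. Replace only $k_j^0$, by a parent-free $g\in\mathcal K_j$. Since $A$ is ancestral, the conditional of $X_i$ given $X_{A\setminus\{i\}}$ is multiplied by $g(x_j)/k_j^0(x_j\mid x_{\mathrm{PA}_j})$ and by a normalizing factor free of $x_i$. Stability of $i$ then implies that $k_j^0$ does not depend on $x_i$, contradicting (a).

Next suppose $i\in I$ and $j\notin I$. Put $T=A\cap I$ and $U=A\setminus I$. We compute the density of $X_U$ under $P_{T,\xi}$ in two ways. The first uses the factorization over the ancestral set $A$. The second uses the chain rule along $\pi$, with Step 2 for each node in $U$. At $x_T=\xi$, this gives
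$$\prod_{v\in U}k_v^0(x_v\mid x_{\mathrm{PA}_v})=\prod_{v\in U}h_v(x_v\mid x_{\mathrm{pre}(v)}).$$
Both sides are continuous and $\xi$ is arbitrary, so the identity holds for all $x_A$.

The right side does not involve $x_i$, because $i$ is last in $A$ and $i\notin U$. For fixed $x_T$, the left side is a positive density in $x_U$ that factorizes over $G^*$ restricted to $U$. It determines its factor $k_j^0$, as the conditional of $X_j$ given its parents in $U$. So $k_j^0$ does not depend on $x_i$, again contradicting (a).

**Step 4: The minimizers.** Let $\sigma_v$ be the number of environments $e$ for which $v$ is $I^e$-stable. By Steps 1 and 2, almost surely
$$\mathrm{MSS}(\pi)=\sum_v\Bigl[\binom n2-\binom{\sigma_v}2\Bigr],\qquad \sigma_v\le n-|T_v| .$$
For a topological order the conditionals are the mechanisms, so $\sigma_v=n-|T_v|$ for all $v$. Topological orders are therefore minimizers, and every minimizer satisfies $\binom{\sigma_v}2=\binom{n-|T_v|}2$ for all $v$. On the event in the theorem, $n-|T_v|\ne1$, so this forces $\sigma_v=n-|T_v|$. Thus, for a minimizer, every $v\notin I^e$ is $I^e$-stable in every environment.

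Suppose a minimizer $\pi$ is not topological. Let $i$ be the last node in $\pi$ that is preceded by one of its children, and put $A=\mathrm{pre}(i)\cup\{i\}$. No later node has a child in $A$, so $A$ is ancestral. Among the children of $i$ in $A$, let $j$ come first in a topological order of $G^*$. A longer directed path from $i$ to $j$ would pass through an earlier child in $A$, so $i\to j$ belongs to the transitive reduction. Applying Step 3 to every $I^e$ gives $T_i=T_j$. This proves that statement 2 implies statement 1.

Conversely, suppose $T_i=T_j$ on an edge $i\to j$ of the transitive reduction. Take a topological order in which $i$ and $j$ are consecutive, and swap them. The two affected conditionals are determined by $K_i^eK_j^e$. They change only on $C_i\cup C_j$, and $C_i=C_j$ almost surely. The new order is thus a minimizer that is not topological.

**Step 5: The graph and the error probability.** Let $i\in\mathrm{PA}_v$. By (a), there are a set $A$ and parent values $y,y'$ differing only in coordinate $i$ such that $\ell(k)=k(A\mid y)-k(A\mid y')$ is nonzero at $k_v^0$. By (c), $\ell(K_v^1)\ne0$ almost surely. Given a topological order, $\mathrm{PA}_v$ is therefore exactly the set of predecessors on which $P^1(X_v\mid X_{\mathrm{pre}(v)})$ depends.

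Finally, Cauchy–Schwarz gives
$$\Pr[T_i=T_j]=\bigl(p_ip_j+(1-p_i)(1-p_j)\bigr)^n\le\bigl(f(1-p_i)f(1-p_j)\bigr)^{n/2}\le\lambda^n,$$
and $\Pr[|T_j|=n-1]=n(1-p_j)p_j^{n-1}$. A union bound yields (6.1). ∎

## C Details of assumptions

### C.1 Examples of generic shifts

Conditions (b) and (c) of Asm. 6.1 hold in each of the following cases.

**Finite state spaces.** Let $\mathcal K_j$ contain all positive conditional probability tables, and let $\nu_j$ be absolutely continuous. Each $\ell$ is affine in the table, and the zero set of a nonzero affine function is null.

**Additive Gaussian noise.** Let $X_j=w_0+\sum_{l=1}^Lw_l\phi_l(X_{\mathrm{PA}_j})+\sigma\varepsilon$, with fixed bounded continuous $\phi_l$ and standard normal $\varepsilon$. Let $(w,\sigma)$ have any absolutely continuous law on $\mathbb R^{L+1}\times(0,\infty)$. Each $\ell$ is real analytic in $(w,\sigma)$, so it vanishes identically or only on a null set. Taking $w_1=\dots=w_L=0$ and $\sigma\to0$ gives (b).

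**Arbitrary baselines.** Let $g_0=k_j^0$ be any bounded, continuous, positive mechanism on $\mathbb R$. Let $g_1,g_2,\dots$ list the Gaussian densities with rational mean and variance. Let $\mathcal K_j$ consist of the mixtures $\sum_lw_lg_l$ with $\sum_lw_l\sup g_l<\infty$. Draw $w_l\propto\epsilon_lU_l$, where the $U_l$ are independent and uniform on $[1,2]$, $\epsilon_l>0$, and $\sum_l\epsilon_l(1+\sup g_l)<\infty$. Then $\ell(k)=0$ means $\sum_l\epsilon_lU_l\,\ell(g_l)=0$. This has probability zero unless every $\ell(g_l)$ vanishes. Increasing $\epsilon_0$ makes all shifts arbitrarily small in total variation.

### C.2 Some condition on the shifts is necessary

Let $X_1=(U,A)$ and $X_2=(V,B)$, where $(U,V)$ are dependent bits with a fixed positive law. Let $A$ and $B$ be further independent bits whose biases shift independently across environments. Both orientations satisfy Asm. 2.1 and minimality, and they generate the same law for $(P^1,\dots,P^n)$. Thus faithfulness cannot be dropped without some replacement.

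### C.3 Bounds that vary between mechanisms

Theorem 5.3 of [3] allows a separate upper bound $\rho_i^{\rm ub}$ for each mechanism and is printed with $\min_i\rho_i^{\rm ub}$ in place of $\beta$. Its argument supports $\max_i\rho_i^{\rm ub}$, which is how we state (1.1). The printed version fails for an edge whose two mechanisms always change, together with an isolated node whose mechanism changes with probability $1/2$. The two versions agree when all mechanisms have a common upper bound.
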